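# Cascade Regression Without the Tree Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cascade regression fits a tree-structured linear model by least squares. We ask what the tree constraint contributes, and study the same objective over all directed acyclic graphs, with no sparsity penalty. For a tree linear cascade whose variances do not decrease away from the root, every minimizer is still the true tree. We then decide, for every graph and every vector of marginal variances, whether least squares recovers the Markov equivalence class for almost all coefficients. It does so exactly when there is no v-structure and each component is a clique with attached trees along which the variances do not decrease. Finally, for an arbitrary standardized random vector, removing the constraint lowers the loss by at most twice the Gaussian Chow-Liu divergence. The constant two is sharp.

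## I. Introduction

Least squares is a widely used criterion for learning the graph of a linear structural equation model [2], [4]. Its usual justification is an assumption about the error variances, such as their equality. These variances are not observed, and standardizing the data generally destroys their equality. The marginal variances are observed, and one would like to know what they guarantee.

Landolfi and Lall [1] give one guarantee of this kind. A *tree linear cascade* is a solution of $x=Ax+e$ in which $A$ is supported on a rooted tree and $e$ has uncorrelated components. They show that least squares *over trees*, which they call cascade regression, recovers the tree of a cascade with unit variances. We ask whether the method needs to be told to look for a tree.

*a) Acyclic regression:* We minimize $\mathbb E\|Bx-x\|^2$ over all matrices $B$ with acyclic support. A dense graph can predict some components better than any tree does, and nothing in the objective penalizes its edges. Nevertheless, for a cascade whose variances do not decrease away from the root, the only minimizers are rootings of the true tree.

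*b) Clique cascades:* We next find all graphs and variances with a comparable guarantee. Each connected component may contain one clique, of any size. The rest must consist of trees along which the variances do not decrease. In every other case, least squares selects a wrong Markov equivalence class on an open set of coefficients.

*c) Gaussian Chow-Liu:* When $x$ is not a cascade, the tree constraint can cost something. We bound this cost by the Kullback-Leibler divergence of the Gaussian tree approximation. The result is an easily computed lower bound on the loss of every acyclic model.

*d) Contributions:* The main results are the classification (Theorem 2) and the bound for arbitrary random vectors (Theorem 3). The first extends our solution of acyclic regression for cascades (Theorem 1). As consequences, we determine when increasing variances force the true coefficients to be optimal (Corollary 1), obtain a sharp comparison with Chow-Liu (Corollary 2), and treat all symmetric norms of the residual in the Gaussian case (Corollary 3).

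*e) Outline:* Section II describes earlier work. Section III solves acyclic regression for cascades, and Section IV gives the classification. Section V treats arbitrary random vectors, Section VI treats data, and Section VII concludes. The Appendix contains the counterexamples needed for the classification.

### A. Notation and preliminaries

Unless we say otherwise, $x$ is a random vector in $\mathbb R^d$ with zero mean and positive definite covariance $\Sigma$. Its *variances* are $s_i=\Sigma_{ii}$, and it is *standardized* if all equal one. For $i\notin S$, define the *residual variance*
$$v(i\mid S)=\min_\beta\ \mathbb E(x_i-\beta^\top x_S)^2 .$$
It does not increase when $S$ grows. Writing $\Sigma_S$ for a principal submatrix, with $\det\Sigma_\emptyset=1$, we have
$$\det\Sigma_{S\cup\{i\}}=v(i\mid S)\det\Sigma_S. \tag{1}$$

The *graph* of a matrix $B$ has an edge $j\to i$ when $B_{ij}\ne0$. We call $B$ *acyclic* if this is a directed acyclic graph (DAG). For a DAG $G$, let $\operatorname{sparse}(G)$ be the set of matrices whose graph is contained in $G$. We call $x$ a *linear model* on $G$ with coefficients $A\in\operatorname{sparse}(G)$ if $x=Ax+e$ and $e$ has diagonal positive definite covariance.

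A tree linear cascade is a linear model on a rooted tree $(T,r)$, with edges directed away from $r$. The parent of $i$ is $\mathrm{pa}_i$. We call the rooted tree, or the cascade, *monotone* if $s_{\mathrm{pa}_i}\le s_i$ for all $i\ne r$. For standardized $x$, every rooted tree is monotone.

The *skeleton* of a DAG is its underlying undirected graph. A *source* is a vertex with no parent. A *v-structure* is an induced subgraph $a\to b\leftarrow c$. Two DAGs are *Markov equivalent* if they have the same skeleton and v-structures. Their linear models then have the same set of covariance matrices [11], [12].

A DAG without v-structures has a *chordal* skeleton, meaning that every cycle of length at least four has a chord. Indeed, a chordless cycle would have a v-structure at its last vertex in a topological order. If such a DAG is connected, it has only one source, since a shortest path between two sources would contain a v-structure. Every vertex is then reachable from this source.

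A vector $a\in\mathbb R^d$ *majorizes* $b$ if, for each $k$, the sum of its $k$ largest entries is at least that of $b$, with equality for $k=d$. In this case $b$ is a convex combination of permutations of $a$ [13].

## II. Related Work

Fitting a tree by a maximum spanning tree computation goes back to Chow and Liu [10]. Landolfi and Lall [1] solve cascade regression in this way, and show that its optimal trees are those of Gaussian Chow-Liu. Both results compare trees only with other trees.

Least squares over all DAGs is the unpenalized objective of NOTEARS [4]. Its minimizers are also called *minimum-trace* DAGs [5]. Peters and Bühlmann [3] prove identifiability under equal error variances. Loh and Bühlmann [2] show that least squares recovers the graph when the error variances are equal or sufficiently close. Chang and Kim [6] extend recovery to error variances that weakly increase along a causal order. That hypothesis fails for every standardized model with a nonzero coefficient, since the first error has variance one and some later error has less.

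Reisach, Seiler and Weichwald [7] draw attention to *varsortability*, the increase of marginal variances along directed paths. They show that it decides the least-squares direction for two variables, and report that several algorithms fail after standardization. Ng, Huang and Zhang [8] show that varsortability does not suffice on three or more variables. Seng et al. [9] study how rescaling steers least squares among chains, forks and colliders. The three-vertex case of our "peak" obstruction appears in their work. These papers give examples and conditions for failure. We are not aware of an earlier classification of the graphs and variances for which recovery is guaranteed.

Section V uses three ideas from elsewhere. Chang and Kim [6] obtain their result by majorizing logarithms of residual variances. We seek the same kind of inequality under different hypotheses. Cutting a Markov tree and measuring the information among its pieces is familiar from work on shared information [14]. The logarithmic change of variables in Corollary 3 is used by Yu [15] to compare weighted sums.

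## III. Acyclic regression

### A. Definition

**Problem 1 (Acyclic regression).** Given $x$, find $B\in\mathbb R^{d\times d}$ to
$$\begin{aligned}\text{minimize}\quad & L(B)=\mathbb E\|Bx-x\|^2\\ \text{subject to}\quad & B\text{ is acyclic.}\end{aligned}$$
We denote the optimal value by $L^\star$.

Given an order $\pi$ of the vertices, let $B^\pi$ be the matrix that regresses each component on all its predecessors. Let $v_i^\pi$ be the resulting residual variances, and put $L(\pi)=\sum_i v_i^\pi$. Every acyclic matrix is compatible with some order $\pi$, and $B^\pi$ is the unique best matrix compatible with $\pi$. So the solutions of Problem 1 are the matrices $B^\pi$ for which $L(\pi)$ is least.

Orders cannot be compared term by term. Take a standardized cascade $1\to2\to3$ with both squared edge correlations equal to $1/2$. The order $1,2,3$ has residual variances $1,\frac12,\frac12$. The order $1,3,2$ has $1,\frac34,\frac13$. The second order does better on its last variable, although its total is $25/12>2$.

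### B. Removing a leaf

We say that $p$ *hangs from* $c$ with coefficient $\alpha\neq0$ if $x_p=\alpha x_c+z$, where $z$ is uncorrelated with $x_i$ for every $i\ne p$. The next lemma assumes nothing about the other components. Its idea is that regressing on the noisy copy $x_p$ is no more useful than regressing on $x_c$ with a certain probability.

**Lemma 1.** *Suppose $p$ hangs from $c$ with coefficient $\alpha$, and $s_p\ge s_c$. Let $x'$ be $x$ with component $p$ deleted. The solutions of Problem 1 for $x$ are exactly the matrices obtained from a solution $B'$ for $x'$ by one of the following operations:*

1. *adding the edge $c\to p$ with coefficient $\alpha$;*
2. *if $s_p=s_c$ and $c$ has no parent in $B'$, adding the edge $p\to c$ with coefficient $\alpha$.*

*Proof.* Let $\sigma^2=\mathbb Ez^2=s_p-\alpha^2s_c>0$, and let $L'$ be the optimal value for $x'$. Both operations preserve acyclicity and give loss $L'+\sigma^2$. It remains to show that every order $\pi$ has $L(\pi)\ge L'+\sigma^2$, and that equality forces $B^\pi$ to have one of the two forms.

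Let $\pi'$ be $\pi$ with $p$ deleted. Adding $x_p$ to a set of regressors containing $x_c$ adds only $z$ to their span, and so changes no regression. If $c$ precedes $p$, it follows that $B^\pi$ arises from $B^{\pi'}$ by operation 1, and $L(\pi)=L(\pi')+\sigma^2$. This settles that case.

Suppose instead that $\pi=(S,p,U,c,W)$, where the lists $S,U,W$ may be empty. We compare it with two orders for $x'$,
$$\pi'=(S,U,c,W),\qquad \pi''=(S,c,U,W).$$
Put
$$\gamma=v(c\mid S),\qquad u=v(c\mid S\cup U),\qquad t=\frac{\alpha^2\gamma}{\alpha^2\gamma+\sigma^2}.$$
Then $0<u\le\gamma\le s_c$ and $0<t<1$. We claim that
$$L(\pi)\ \ge\ \sigma^2+(1-t)L(\pi')+tL(\pi''). \tag{2}$$

Vertices in $S$ or $W$ have the same residual variance in all three orders.

For the vertices in $U$, let $\Gamma$ be the covariance of the residuals of $x'$ after regression on $x_S$. Regressing also on $x_c$ changes its entries to $\Gamma''_{ij}=\Gamma_{ij}-\Gamma_{ic}\Gamma_{jc}/\gamma$. Regressing instead on $x_p$ changes them to
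$$\Gamma_{ij}-\frac{\alpha^2\Gamma_{ic}\Gamma_{jc}}{\alpha^2\gamma+\sigma^2}=(1-t)\Gamma_{ij}+t\,\Gamma''_{ij}.$$
A residual variance is a minimum of linear functions of the covariance matrix, so it is concave in that matrix. Hence $v_i^\pi\ge(1-t)v_i^{\pi'}+tv_i^{\pi''}$ for $i\in U$.

For $c$, we have
$$v_c^\pi=\frac{u\sigma^2}{\alpha^2u+\sigma^2}\ \ge\ (1-t)u=(1-t)v_c^{\pi'},$$
with equality only if $u=\gamma$.

For $p$, observe that
$$\alpha^2\gamma+\sigma^2-\gamma=\frac{\gamma}{s_c}(s_p-s_c)+\sigma^2\Big(1-\frac\gamma{s_c}\Big)\ge0 .$$
This says that $t\le\alpha^2$. Therefore
$$v_p^\pi=\sigma^2+\alpha^2\gamma\ \ge\ \sigma^2+t\gamma=\sigma^2+tv_c^{\pi''},$$
with equality only if $s_p=s_c=\gamma$. Summing over all vertices proves (2), and so $L(\pi)\ge L'+\sigma^2$.

If equality holds, then $\pi'$ is optimal and $u=\gamma=s_c=s_p$. Thus $x_c$, and with it $x_p$, is uncorrelated with $x_{S\cup U}$. Consequently row $c$ of $B^{\pi'}$ and row $p$ of $B^\pi$ vanish. Row $c$ of $B^\pi$ has the single entry $\alpha s_c/s_p=\alpha$, in column $p$. All other regressions agree in the two orders. This is operation 2. ∎

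### C. Problem 1 recovers the tree of a monotone cascade

For a tree $T$ and a vertex $k$, let $A^{(k)}$ be the matrix that regresses each component on its parent in $(T,k)$.

**Theorem 1.** *Let $x$ be a monotone tree linear cascade on $(T,r)$, with a nonzero coefficient on every edge. The solutions of Problem 1 are exactly the matrices $A^{(k)}$ with $s_k=s_r$. In particular, for a standardized cascade they are the $d$ rootings of $T$.*

*Proof.* We use induction on $d$, the case $d=1$ being trivial. Choose a leaf $p\ne r$ and let $c$ be its parent. Then $p$ hangs from $c$, with $z=e_p$, and $s_p\ge s_c\ge s_r$. By induction, the solutions without $p$ are the rootings at vertices $k\ne p$ with $s_k=s_r$.

Operation 1 of Lemma 1 extends each of these to $A^{(k)}$. Operation 2 requires $k=c$ and $s_p=s_c$. It is therefore available exactly when $s_p=s_r$, and it produces $A^{(p)}$. ∎

## IV. Graphs recovered by acyclic regression

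### A. Definition

Fix a DAG $G$ and a positive vector $s$. Let $P(G,s)$ be the set of coefficient matrices of linear models on $G$ with variances $s$. Proceeding in a topological order, one expresses the error variances and the entries of $\Sigma$ as polynomials in $A$. The set $P(G,s)$ is the open subset of $\operatorname{sparse}(G)$ on which these error variances are positive. It contains zero.

We call $(G,s)$ a *clique cascade* if $G$ has no v-structure and each component of its skeleton contains a clique $K$ with two properties:

- Deleting the edges within $K$ splits the component into trees, each containing exactly one vertex of $K$.
- Each of these trees, rooted at its vertex in $K$, is monotone.

The clique may be a single vertex. The edges of $G$ need not point away from it.

### B. The classification

**Theorem 2.** *Let $G$ be any DAG and $s$ any positive vector.*

*(a) If $(G,s)$ is a clique cascade, then for almost every $A\in P(G,s)$, the graph of every solution of Problem 1 is Markov equivalent to $G$.*

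*(b) Otherwise, there is a nonempty open subset of $P(G,s)$ on which no solution of Problem 1 is supported on a DAG Markov equivalent to $G$.*

*Proof.* (a) We may assume that every edge has a nonzero coefficient. If some vertex lies outside the cliques, choose one, $p$, that is farthest from its clique. It has a single neighbor $c$, and $s_p\ge s_c$. We claim that $p$ hangs from $c$, and that deleting $p$ leaves a linear model on $G-p$ with the same remaining coefficients.

If the edge is $c\to p$, take $z=e_p$. If it is $p\to c$, then $p$ is the only parent of $c$, because there is no v-structure. Each $x_i$ with $i\ne p$ is then a linear combination of $x_c$ and the errors $e_j$ with $j\notin\{p,c\}$. These errors are uncorrelated with both $x_p$ and $x_c$. So the residual $z$ of $x_p$ on $x_c$ is uncorrelated with every such $x_i$, and $x_c$ serves as its own error in $G-p$. This proves the claim.

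Repeat until only the cliques remain. Their covariance is block diagonal, so no $B^\pi$ has an edge between different cliques. If $j$ precedes $i$ in the same clique, then $B^\pi_{ij}$ is a ratio of minors of that block. Its numerator is a polynomial in $A$. This polynomial is not identically zero, since a complete DAG realizes every positive definite matrix with the prescribed diagonal. Hence, for almost every $A$, every solution on the cliques is a union of complete DAGs, one on each clique.

Now restore the deleted vertices using Lemma 1. Each step adds the correct edge of the skeleton. It creates no v-structure, since the head of the new edge has no other parent.

(b) Let $L_G$ be the least loss among matrices supported on DAGs Markov equivalent to $G$. By Lemma 3 of the Appendix, $(G,s)$ contains one of five obstructions as an induced subgraph. By Lemmas 4 and 5, $L^\star<L_G$ at some point of $P(G,s)$. Both sides are minima of finitely many continuous functions of $A$, so the inequality holds in a neighborhood of that point. ∎

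For standardized data, monotonicity is automatic and the condition concerns only the graph. A large clique with trees attached is recovered. Two triangles joined by a long path are not always recovered, whatever their variances.

One can also ask when the true coefficients, with their directions, must be optimal. The answer characterizes forests of monotone cascades. It shows exactly how far the two-variable result of [7] extends.

**Corollary 1.** *The matrix $A$ solves Problem 1 for every $A\in P(G,s)$ if and only if each vertex of $G$ has at most one parent and $s_j\le s_i$ for each edge $j\to i$.*

*Proof.* Suppose the condition holds. Discard the edges with zero coefficient, and repeatedly delete childless vertices that have a parent. Uncorrelated sources remain, and for these the zero matrix is optimal. Operation 1 of Lemma 1 then rebuilds $A$.

For the converse, it suffices to find an induced subgraph and coefficients on it that are not optimal, and to set all other coefficients to zero. Suppose an edge $j\to i$ has $s_j>s_i$, and give it correlation $\rho\ne0$. Reversing it lowers the loss by $\rho^2(s_j-s_i)$. If instead some vertex has two parents, then $G$ contains a v-structure or a triangle. Lemma 5 covers the first and Lemma 6 the second. ∎

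## V. Connections to Gaussian Chow-Liu

We now drop all structural assumptions on $x$.

### A. Review of the tree approximation

Let $(T,r)$ be any monotone rooted tree. One always exists, for example the star centered at a vertex of least variance. Put $D_r=s_r$ and $D_i=v(i\mid\mathrm{pa}_i)$ for $i\ne r$. The loss of this tree is $\sum_iD_i$. Define
$$\Delta=\log\frac{\prod_iD_i}{\det\Sigma}.$$
Applying (1) with parents listed before children gives $\Delta\ge0$, with equality if $x$ is a cascade on $(T,r)$.

Let $g$ be the zero-mean Gaussian density with covariance $\Sigma$, and let $f=g_r\prod_{i\ne r}g_{i\mid\mathrm{pa}_i}$ be its approximation on $T$. The formula for Gaussian entropy gives $\Delta=2d_{kl}(g,f)$, where $d_{kl}$ is the Kullback-Leibler divergence in nats. The Chow-Liu tree minimizes this divergence over all trees [10].

### B. A lower bound for every acyclic model

**Lemma 2.** *For every order $\pi$ and every set $R$ of vertices, there is a set $J$ with $|J|=|R|$ and*
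$$\prod_{j\in J}v_j^\pi\ \ge\ e^{-\Delta}\prod_{i\in R}D_i .$$

*Proof.* Let $R^+=R\cup\{r\}$. Cut the edge between $i$ and its parent for each $i\in R\setminus\{r\}$. This splits $T$ into subtrees $C_i$, one rooted at each $i\in R^+$.

Let $j_i$ be the first vertex of $C_i$ in the order $\pi$. Let $F_i$ be the union of the subtrees whose first vertex precedes $j_i$. Then $F_i$ is disjoint from $C_i$ and contains every predecessor of $j_i$. Define
$$q_i=\frac{\det\Sigma_{F_i\cup C_i}}{\det\Sigma_{F_i}\,\det\Sigma_{C_i}} .$$

List $C_i$ starting with $j_i$, and let $W_l$ be the set of vertices listed before $l$. By (1),
$$q_i=\prod_{l\in C_i}\frac{v(l\mid F_i\cup W_l)}{v(l\mid W_l)}.$$
Every factor is at most one. The first is at most $v_{j_i}^\pi/s_{j_i}$, and monotonicity gives $s_{j_i}\ge s_i$. Hence
$$q_i\le\min\{1,\ v^\pi_{j_i}/s_i\}. \tag{3}$$

Listing $C_i$ with parents before children gives $\det\Sigma_{C_i}\le s_i\prod_{l\in C_i\setminus\{i\}}D_l$. The product of the $q_i$ telescopes when the subtrees are taken in the order of their first vertices. Therefore
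$$\prod_{i\in R^+}q_i=\frac{\det\Sigma}{\prod_{i\in R^+}\det\Sigma_{C_i}}\ \ge\ e^{-\Delta}\prod_{i\in R^+}\frac{D_i}{s_i}=e^{-\Delta}\prod_{i\in R}\frac{D_i}{s_i}.$$
By (3), the left side is at most $\prod_{i\in R}v^\pi_{j_i}/s_i$. Take $J=\{j_i:i\in R\}$. ∎

There is a unique $\theta\in(0,\max_iD_i]$ with $\prod_i\min\{D_i,\theta\}=\det\Sigma$, because this product increases continuously from $0$ to $\prod_iD_i$. Put
$$w_i=\min\{D_i,\theta\}.$$
This is the reverse water-filling rule of Gaussian rate-distortion theory [16], at rate $\Delta/2$.

**Theorem 3.** *Let $x$ have zero mean and positive definite covariance, and let $(T,r)$ be a monotone rooted tree. For every order $\pi$, the vector $(\log v_i^\pi)$ majorizes $(\log w_i)$. Consequently,*
$$\sum_iD_i-\Delta\max_iD_i\ \le\ \sum_iw_i\ \le\ L^\star\ \le\ \sum_iD_i .$$

*Proof.* For a positive vector $a$, let $\Pi_k(a)$ be the product of its $k$ largest entries. By (1), $\Pi_d(v^\pi)=\det\Sigma=\Pi_d(w)$.

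Let $h$ be the number of indices with $D_i>\theta$. If $k\ge h$, apply Lemma 2 to the $k$ largest $D_i$ to get
$$\Pi_k(v^\pi)\ge e^{-\Delta}\,\Pi_k(D)=\Pi_k(w).$$
If $1\le k<h$, then
$$\Pi_k(v^\pi)^{1/k}\ge\Pi_h(v^\pi)^{1/h}\ge\Pi_h(w)^{1/h}=\theta=\Pi_k(w)^{1/k}.$$
This proves the majorization. Convexity of the exponential now gives $L(\pi)\ge\sum_iw_i$ for every $\pi$.

The leftmost inequality follows from $D_i-w_i\le D_i\log(D_i/w_i)$ and $\sum_i\log(D_i/w_i)=\Delta$. The rightmost holds because the tree is feasible. ∎

**Corollary 2.** *Let $x$ be standardized. Let $L_{\rm tree}$ be the least loss over rooted trees, and let $\kappa$ be the divergence $d_{kl}(g,f)$ of the Gaussian Chow-Liu tree. Then*
$$0\le L_{\rm tree}-L^\star\le2\kappa .$$
*The constant $2$ cannot be reduced.*

*Proof.* The Chow-Liu tree has loss $L_{\rm tree}$ [1, Corollary 2]. Apply Theorem 3 to it, using $\max_iD_i=1$.

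For sharpness, take $d=3$ with all correlations equal to $\rho$. Then $L_{\rm tree}=3-2\rho^2$, and every order has residual variances $1$, $1-\rho^2$ and $1-2\rho^2/(1+\rho)$. As $\rho\to0$, both $L_{\rm tree}-L^\star$ and $2\kappa$ equal $\rho^2+O(\rho^3)$. ∎

### C. Other norms of the residual

The objective in [1] is displayed as $\mathbb E\|Ax-x\|$ and analyzed with the norm squared. For Gaussian monotone cascades, the true coefficients minimize both, and much more is true. Call a norm *symmetric* if it is invariant under permutations and sign changes of the coordinates.

**Corollary 3.** *Let $x$ be a Gaussian monotone tree linear cascade with coefficients $A$. For every symmetric norm $N$, every acyclic $B$, and every $\tau>0$,*
$$\mathbb P\big(N(Bx-x)\le\tau\big)\ \le\ \mathbb P\big(N(Ax-x)\le\tau\big).$$

*Proof.* Number the vertices in an order $\pi$ compatible with $B$. By the Cholesky factorization, $x-Bx=M\xi$, where $\xi$ is standard Gaussian and $M$ is lower triangular with $M_{ii}^2=v_i^\pi$.

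Set the off-diagonal entries of $M$ to zero one row at a time, starting with the last. When row $k$ is treated, $\xi_k$ enters only coordinate $k$. Condition on the other $\xi_i$. The event $N\le\tau$ then confines coordinate $k$ to a symmetric, possibly empty, interval. The change centers this Gaussian coordinate, so it cannot lower the probability. Thus the left side is at most $\Phi(\frac12\log v^\pi)$, where
$$\Phi(a)=\mathbb P\big(N(e^{a_1}\xi_1,\dots,e^{a_d}\xi_d)\le\tau\big).$$

Each $\zeta_i=\log|\xi_i|$ has a log-concave density, proportional to $\exp(\zeta_i-e^{2\zeta_i}/2)$. The set of pairs $(a,\zeta)$ with $N(e^{a_1+\zeta_1},\dots,e^{a_d+\zeta_d})\le\tau$ is convex, since $N$ is convex and nondecreasing on the positive orthant. Prékopa's theorem states that marginals of log-concave functions are log-concave [17]. So $\Phi$ is log-concave. It is also invariant under permutations.

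For a cascade, $\Delta=0$ and $w=D$ is the vector of error variances. Theorem 3 therefore gives $\Phi(\frac12\log v^\pi)\le\Phi(\frac12\log D)$, which is the right side. ∎

## VI. Empirical acyclic regression

For a centered dataset $x^1,\dots,x^n$, the empirical loss is $\frac1n\sum_k\|Bx^k-x^k\|^2$. This is $L(B)$ with the sample covariance in place of $\Sigma$. Theorem 3 and Corollary 2 therefore hold exactly for any dataset with nonsingular sample covariance. For standardized data, one spanning tree and one determinant bound what a search over all DAGs could gain.

The bound $\sum_iw_i$ is never below the usual bound $d(\det\Sigma)^{1/d}$, by the inequality of arithmetic and geometric means. It can be much larger. Consider a standardized cascade with $k$ edges of squared correlation $0.99$ and $k$ edges of squared correlation $0.01$. Theorem 3 gives the exact value $k+1$, while the usual bound is about $0.2k$ for large $k$.

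Suppose the data are independent samples of a cascade as in Theorem 1. The sample covariance converges almost surely, and there are finitely many orders. So eventually every empirically optimal order is optimal for $x$, and the empirical solutions approach the set of rootings in Theorem 1.

## VII. Conclusion

The tree constraint in cascade regression is redundant for monotone cascades (Theorem 1). The graphs and variances that guarantee recovery by least squares over all DAGs are exactly the clique cascades (Theorem 2). For an arbitrary random vector, the divergence of a monotone tree controls how much any acyclic model can improve on it (Theorem 3).

*a) Limitations and future work:* Our results concern global minimizers, and do not say whether local search finds them. We give no sample complexity. The open sets in Theorem 2(b) may be small, and their size deserves study.

Theorem 1 does not extend to vector-valued vertices. Let $x_2\in\mathbb R^2$ have identity covariance. Let $x_1$ and $x_3$ be standardized, independently noisy projections of $x_2$ on unit vectors with inner product $\rho\in(0,1)$. As the noise vanishes, every rooting of the true path has loss tending to $2$, while the order $1,3,2$ has loss tending to $2-\rho^2$.

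## Appendix

### A. Graphical results on obstructions

An *obstruction* is a v-structure, or a DAG without v-structures whose skeleton and variances are of one of the following kinds.

- A *peak* is a path on at least three vertices in which every interior vertex has larger variance than both ends.
- A *tail* is a triangle $\{a,b,c\}$ with a path attached at $c$, ending at a vertex $u$ with $s_u<s_c$.
- A *dumbbell* is two triangles $\{a,b,c\}$ and $\{a',b',c'\}$ joined by a path from $c$ to $c'$. We allow $c=c'$, and the triangles are otherwise disjoint.
- A *diamond* is two triangles $\{a,b,c\}$ and $\{a,b',c\}$ with $b$ and $b'$ distinct and nonadjacent.

**Lemma 3.** *If no induced subgraph of $(G,s)$ is an obstruction, then $(G,s)$ is a clique cascade.*

*Proof.* First, a tree without peaks is monotone when rooted at a vertex $r$ of least variance. Otherwise some vertex $i$ has $s_{\mathrm{pa}_i}>s_i\ge s_r$. Walk from $\mathrm{pa}_i$ toward $r$ until reaching a vertex of variance at most $s_i$. The path from that vertex to $i$ is a peak.

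Since $G$ has no v-structure, each component $H$ of its skeleton is chordal. If $H$ has no triangle, it is a tree, and the previous paragraph applies. Otherwise, let $K$ be a maximal clique with at least three vertices. A vertex outside $K$ has a nonneighbor in $K$. It therefore has at most one neighbor in $K$, since two would give a diamond.

Let $H'$ be $H$ without the edges inside $K$. Suppose two vertices of $K$ are joined in $H'$, and take a shortest such path over all pairs. Its interior avoids $K$, and its length is at least three. Closing it with an edge of $K$ gives a chordless cycle of length at least four, which is impossible. So each component of $H'$ contains exactly one vertex $c\in K$. Call this component $H_c$. It is an induced subgraph of $H$, and so is chordal.

Fix two other vertices $a,b\in K$. Their only neighbor in $H_c$ is $c$. Suppose $H_c$ contains a triangle. Take one nearest to $c$, and a shortest path $c=u_0,\dots,u_\ell$ to it. Its two vertices other than $u_\ell$ are at distance at least $\ell$ from $c$, so neither is adjacent to $u_i$ for $i\le\ell-2$. If $\ell\geq1$, neither is adjacent to $u_{\ell-1}$, since that would give a nearer triangle. Together with $a$ and $b$, we obtain an induced dumbbell, a contradiction.

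Hence $H_c$ is a tree. Since there is no tail, $c$ has the least variance in $H_c$. By the first paragraph, $(H_c,c)$ is monotone. ∎

### B. Algebraic results on obstructions

Recall that $L_G$ is the least loss over DAGs Markov equivalent to $G$. We say that $(G,s)$ *fails* if some linear model on $G$ with variances $s$ has $L^\star<L_G$. This property depends only on $s$ and the Markov equivalence class of $G$.

**Lemma 4.** *If an induced subgraph $H$ of $G$ fails with the variances it inherits, then $(G,s)$ fails.*

*Proof.* Extend a failing model on $H$ by giving every other edge the coefficient zero. Each new variable is uncorrelated with all the others. So it contributes at least $s_i$ to any loss, and is useless as a regressor. A DAG equivalent to $G$ induces a DAG equivalent to $H$, and hence $L_G\ge L_H+\sum_{i\notin H}s_i$. A solution for the model on $H$, padded with zeros, has strictly smaller loss. ∎

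Our examples use the following construction. Write $x_i=\sqrt{s_i}\,y_i$. For $0<\eta<1$ and $0\le\delta<1$, an *$(\eta,\delta)$ probe* on $(a,b,c)$ is given by
$$y_b=\sqrt{1-\eta}\;y_a+\sqrt\eta\,\big(\sqrt{1-\delta}\;y_c+\sqrt\delta\,z\big),$$
where $y_a,y_c,z$ are uncorrelated with unit variance. Then
$$v(a\mid b)=s_a\eta,\qquad v(b\mid a)=s_b\eta,\qquad v(c\mid a,b)=s_c\delta, \tag{4}$$
while
$$(\mathbb Ey_ay_c)^2=0,\qquad(\mathbb Ey_by_c)^2\le\eta . \tag{5}$$
For small parameters, $a$ and $b$ together predict $c$ well, although neither does so alone.

Below, $m=\min\{s_a,s_b\}$ and $\mu=\min_is_i$. An order that *starts with the pair* lists $a$ and $b$ first, beginning with one of variance $m$. These two vertices then contribute $m+O(\eta)$. All asymptotics are for fixed $s$ as $\varepsilon\downarrow0$.

**Lemma 5.** *Every obstruction fails.*

*Proof.* We allow some error variances to be zero. To justify this, note that in each example below, every parent set in every equivalent DAG has at most two vertices and a nonsingular covariance. So $L_G$ is continuous at the example, as is the loss of any fixed matrix. Adding a small constant to each error variance, and rescaling to variances $s$, therefore preserves a strict inequality $L(B)<L_G$.

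In cases 3–5, the examples are models on the orientation with source $c$, with the path directed away from $c$, and with $c\to a\to b$ and $c\to b$ in each probe. This orientation has no v-structure.

*1) V-structure $a\to b\leftarrow c$.* Use an $(\varepsilon,0)$ probe. The only equivalent DAG is $G$, so $L_G=s_a+s_c$. The order $a,b,c$ has loss $s_a+s_b\varepsilon$, which is smaller for small $\varepsilon$.

*2) Peak.* Let the ends be $a$ and $b$, with $s_a\le s_b$, and let $\lambda>s_b$ be the least interior variance. Set $y_i=z$ at every interior vertex. At the ends, set $y_i=\sqrt\varepsilon\,z+\sqrt{1-\varepsilon}\,z_i$. Here $z,z_a,z_b$ are uncorrelated with unit variance.

The equivalent DAGs are the rootings of the path. Rooting at $a$, at $b$, or in the interior gives loss at least
$$s_a+(\lambda+s_b)(1-\varepsilon),\qquad s_b+(\lambda+s_a)(1-\varepsilon),\qquad \lambda+(s_a+s_b)(1-\varepsilon),$$
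respectively. So $L_G\ge s_a+s_b+\lambda-(\lambda+s_b)\varepsilon$.

Now give the ends no parents. Predict an interior variable of variance $\lambda$ by $\sqrt{\lambda\varepsilon}\,(y_a+y_b)$, and predict the other interior variables exactly from that variable. The loss is $s_a+s_b+\lambda(1-2\varepsilon+2\varepsilon^2)$. Since $\lambda>s_b$, this is below $L_G$ for small $\varepsilon$.

*3) Tail.* Use an $(\varepsilon^2,\varepsilon)$ probe, and set $y_i=y_c$ along the path. Start with the pair, then list $u$, then the rest. By (4), the loss is $m+s_u\varepsilon+O(\varepsilon^2)$.

Consider an equivalent DAG. If its source is $a$ or $b$, the path is directed away from $c$. The parents of $c$ then lie in $\{a,b\}$, and the loss is at least $m+s_c\varepsilon$. Otherwise the source is on the path and contributes at least $\mu$. The earlier of $a,b$ can have only $c$ as a parent, so by (5) it contributes at least $m(1-\varepsilon^2)$. Since $s_u<s_c$, both totals exceed the loss of our order for small $\varepsilon$.

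*4) Dumbbell.* Label the second triangle so that $m':=s_{b'}\le s_{a'}$. Set $y_i=y_c$ along the path. Use an $(\varepsilon^2,\varepsilon)$ probe on $(a,b,c)$ and an $(\varepsilon,0)$ probe on $(a',b',c')$, with $y_{a'}$ uncorrelated with $y_a,y_c,z$.

Start with the pair $a,b$, then list $b'$, then $a'$, then the path. We have
$$v(b'\mid a,b)=m'(1-\varepsilon+\varepsilon^2),\qquad v(a'\mid a,b,b')=\frac{s_{a'}\varepsilon^2}{1-\varepsilon+\varepsilon^2}.$$
The variables at $a'$ and $b'$ determine the path. So the loss is $m+m'(1-\varepsilon)+O(\varepsilon^2)$.

In an equivalent DAG, (5) shows that $\{a,b\}$ contributes at least $m(1-\varepsilon^2)$ and $\{a',b'\}$ at least $m'(1-\varepsilon)$. There are three places for the source. If it is on the path, it contributes a further $\mu$ at least. If it is $a$ or $b$, then $c$ contributes a further $s_c\varepsilon$ at least, as in case 3. If it is $a'$ or $b'$, then that pair contributes at least $m'$. In every case,
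$$L_G\ge m+m'(1-\varepsilon)+\mu\varepsilon-m\varepsilon^2 ,$$
which exceeds the loss of our order for small $\varepsilon$.

*5) Diamond.* Label the vertices so that $s_b\le s_{b'}$. Then $m$ is the least variance among $a,b,b'$. Use an $(\varepsilon^2,\varepsilon)$ probe on $(a,b,c)$ and an $(\varepsilon,0)$ probe on $(a,b',c)$. Start with the pair $a,b$, then list $b'$, then $c$. Since $v(b'\mid a,b)=s_{b'}\varepsilon^2$ and $v(c\mid a,b')=0$, the loss is $m+O(\varepsilon^2)$.

A topological order of an equivalent DAG ends with $b$ or $b'$, since otherwise there is a v-structure. Its first three vertices therefore form one of the two probes. If $c$ is third, then (4) shows that the loss is at least $m+\mu(\eta+\delta)\ge m+\mu\varepsilon$. Otherwise, by (5), the first two vertices contribute at least $(m+s_c)(1-\varepsilon)$. Both bounds exceed $m+O(\varepsilon^2)$ for small $\varepsilon$. ∎

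**Lemma 6.** *If $G$ is a complete DAG on three vertices, then for every positive $s$, some $A\in P(G,s)$ does not solve Problem 1.*

*Proof.* Call the source $c$, and use an $(\varepsilon,\varepsilon)$ probe on $(a,b,c)$. Its covariance is positive definite, so it is a linear model on $G$ for some $A$. By (5), $L(A)\ge s_c+m(1-\varepsilon)$. By (4), the order that starts with the pair has loss $m+O(\varepsilon)$. ∎
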